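# Rigidity of Taylor's law for i.i.d. nonnegative data with infinite mean and a finite fractional moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider independent, identically distributed (i.i.d.) nonnegative observations with infinite mean and a finite moment of some positive order. Suppose that the sample variance, divided by some nondecreasing function of the sample mean, converges in distribution to a positive, finite, nonconstant limit. Nothing else is assumed about the tail or the function. We prove that the tail must be regularly varying with index $-\alpha$, where $0<\alpha\le1$. The function is then asymptotically unique up to a constant factor, and the limit law is explicit. If $\alpha<1$, the function is the power $(2-\alpha)/(1-\alpha)$ of the mean times a slowly varying factor, which is Taylor's law. If $\alpha=1$, it is locally exponential. The conditions are also sufficient. The same classification holds for the upper semivariance and for sample moments of every order $h\ge2$. Examples show that neither the fractional moment nor the nonconstancy of the limit can be omitted.

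Taylor's law | variance function | regular variation | stable law | large deviations

> **Significance.** In many kinds of data, the variance of a sample is roughly a power of its mean. Derivations of this pattern for heavy-tailed data usually begin with a power-law tail, so one power law explains another. We begin with no power law. For i.i.d. nonnegative data with infinite mean and a finite fractional moment, we assume only that the variance is an increasing function of the mean, up to a random factor with a nondegenerate limit law. Both an approximate power-law tail and Taylor's law, or its exponential boundary case, follow.

Taylor's law [Taylor (1)], also called fluctuation scaling [Eisler et al. (2)], makes two assertions. The first is that the mean of a sample predicts its variance. The second is that the prediction is a power. Brown et al. (3) established both for nonnegative stable laws, whose population mean is infinite. Brown, Cohen, Tang, and Yam (4) (hereafter BCTY) extended them to semivariances and higher moments of data with approximately stable tails.

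These results leave open why the relation should be a power. An irregular tail might obey a different variance–mean law, with the irregularities absorbed by the function of the mean. We show that this cannot happen for i.i.d. nonnegative data with infinite mean and a finite fractional moment, provided the function is monotone and the limiting noise is nondegenerate. In that setting the first assertion implies the second, up to slowly varying factors and one exponential boundary case.

Section 1 fixes notation, and Section 2 reviews earlier work. Section 3 states the classification and its consequences. Section 4 shows why the hypotheses are needed. Section 5 explains the mechanism. Complete proofs are in the *SI Appendix*.

## 1. Preliminary

Let $X,X_1,X_2,\ldots$ be i.i.d. and nonnegative, with $\overline F(x):=\mathbb P(X>x)$ and $\mathbb EX=\infty$. Atoms are allowed. In the notation of BCTY,

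$$M_h':=\frac1n\sum_{i=1}^nX_i^h,\qquad M_h:=\frac1n\sum_{i=1}^n(X_i-M_1')^h,\qquad M_h^+:=\frac1n\sum_{i=1}^n[(X_i-M_1')_+]^h,$$

where $h$ is an integer in $M_h$. The sample variance is $v_n:=nM_2/(n-1)$, and the upper semivariance is $v_n^+:=nM_2^+/(n-1)$.

**Definition 1.** Let $\varphi:[0,\infty)\to(0,\infty)$ be nondecreasing. We say that $X$ obeys a *scaling law of order $h$ with function $\varphi$* if, as $n\to\infty$,

$$\frac{M_h'}{\varphi(M_1')}\xrightarrow{d}W,\qquad \mathbb P(0<W<\infty)=1.\tag{1}$$

The law is *nondegenerate* if $W$ is not constant. The function $\varphi$ does not depend on $n$.

A positive function $f$ is *regularly varying with index $\rho$* if $f(ux)/f(x)\to u^\rho$ as $x\to\infty$, for all $u>0$. We use the basic theory in Bingham et al. (5). The truncated mean

$$L(x):=\mathbb E\min(X,x)=\int_0^x\overline F(u)\,du$$

is an increasing homeomorphism of $[0,\infty)$.

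Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process, and let $\Lambda:=\lim_N(\sum_{i\le N}\Gamma_i^{-1}-\log N)$. Using the series representation of stable laws [LePage et al. (6)], define

$$W_{\alpha,h}:=\frac{\sum_i\Gamma_i^{-h/\alpha}}{\{(1-\alpha)\sum_i\Gamma_i^{-1/\alpha}\}^{(h-\alpha)/(1-\alpha)}}\quad(0<\alpha<1),\qquad W_{1,h}:=\frac{\sum_i\Gamma_i^{-h}}{e^{(h-1)(\Lambda-1)}}.\tag{2}$$

## 2. Background and Prior Results

BCTY (ref. 4, theorem 3) proved Eq. **1** with $\varphi(m)=m^{(h-\alpha)/(1-\alpha)}$ when $0<\alpha<1$ and $x^\alpha\overline F(x)$ has a positive finite limit. Joint limits of sums and sums of squares were studied by Albrecher et al. (7) and Omey (8). Cohen et al. (9) obtained Taylor's law for regularly varying tails and for several dependent models. These versions of Taylor's law take the form of the tail as a hypothesis.

Converse theorems are known for scale-invariant statistics. Chistyakov and Götze (10) proved the conjecture of Logan et al. (11) on the convergence of self-normalized sums. Related converses are given by Fuchs et al. (12) and in work on Breiman's conjecture [Kevei and Mason (13)]. There the statistic is specified in advance. In Eq. **1**, both the distribution and the function are unknown, and no homogeneity is assumed.

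Power and exponential variance functions also arise in Tweedie's exponential dispersion models [Jørgensen (14)]. The convergence theorem of Jørgensen et al. (15) assumes that a population variance function is asymptotically a power. Cohen and Huillet (16) observed that $(2-\alpha)/(1-\alpha)$ is the exponent both in Tweedie's models and in infinite-mean samples, and asked for a common mechanism. Section 5 describes a direct link.

## 3. Classification of Scaling Laws

### A. Main Theorem.

**Theorem 1.** *Let $X\ge0$, $\mathbb EX=\infty$, and $\mathbb EX^\delta<\infty$ for some $\delta>0$. Let $h\ge2$ be real, and let $\varphi:[0,\infty)\to(0,\infty)$ be nondecreasing. The following are equivalent.*

*1) $X$ obeys a nondegenerate scaling law of order $h$ with function $\varphi$.*

*2) $\overline F$ is regularly varying with index $-\alpha$ for some $\alpha\in(0,1]$, and for some $c_\varphi\in(0,\infty)$,*

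$$\varphi(L(x))\sim c_\varphi\,x^h\,\overline F(x)\qquad(x\to\infty).\tag{3}$$

*In that case, $W\overset d=W_{\alpha,h}/c_\varphi$.*

Every tail in part 2 admits a function satisfying Eq. **3**. By Karamata's theorem, one may take $\varphi(L(x)):=1+\mathbb E\min(X,x)^h$. Thus, under the hypotheses of *Theorem 1*, a nondegenerate scaling law of one order $h\ge2$ implies one of every such order.

### B. Power Laws and the Exponential Law.

**Corollary 1.** *Suppose that the hypotheses and the equivalent conditions of Theorem 1 hold.*

*1) If $\alpha<1$, then $\varphi$ is regularly varying with index $(h-\alpha)/(1-\alpha)>h$.*

*2) If $\alpha=1$, define $\omega(L(x)):=x\overline F(x)$. Then, as $m\to\infty$, $\omega(m)=o(m)$ and*

$$\varphi(m+z\,\omega(m))/\varphi(m)\to e^{(h-1)z}\qquad\text{for all real }z.$$

*3) $\varphi(m)$ is asymptotic to a constant multiple of a power of $m$ if and only if $\alpha<1$ and $x^\alpha\overline F(x)$ has a positive finite limit.*

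Part 3 shows that the tail condition of BCTY is necessary, in this setting, for a pure power. Part 2 covers the Zipf tail $\overline F(x)=1/x$, $x\ge1$, where the Taylor exponent becomes infinite. Here $L(x)=1+\log x$, and

$$M_2'\,e^{-M_1'}\xrightarrow{d}e^{-\Lambda}\sum_i\Gamma_i^{-2}.$$

### C. Variances, Semivariances, and Central Moments.

**Corollary 2.** *Theorem 1 and Corollary 1 remain true, with the same limits, if $M_h'$ in Eq. **1** is replaced by $M_h^+$, by $M_h$ for integer $h$, or by $v_n$ or $v_n^+$ for $h=2$.*

## 4. Necessity of the Hypotheses

**Theorem 2.** *Fix $h\ge2$.*

*1) There is an $X\ge0$ with $\mathbb EX=\infty$ and $\mathbb EX^{1/3}<\infty$, whose tail is not regularly varying, that obeys a scaling law of order $h$ with $W=1$.*

*2) There is an $X\ge0$ with no finite moment of positive order such that every probability law on $(0,\infty)$ is the limit in Eq. **1** for some nondecreasing $\varphi$.*

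**Remark 1.** Some restriction on the shape of $\varphi$ is also needed. Suppose that $X$ takes countably many values that are linearly independent over the rationals. Then $M_1'$ determines the empirical distribution. Every sample moment is therefore an exact function of $M_1'$, whatever the tail.

## 5. Why the Function Is Forced

Rescale the observations along a suitable subsequence, so that their sums converge to a Lévy process $S$ and $\varphi^{1/h}$ converges to a monotone function $g$. The ratio in Eq. **1** then has the same law at every time of the process. So the upper tail of $W$ can be computed in a one-parameter family of ways, and the answers must agree.

A large ratio arises from one large jump together with an unusually small sum of the other jumps. Comparing the *exponential rates* of these events determines $g$ from the Laplace exponent of $S$. In particular, $g$ must be smooth. Comparing the *prefactors*, by the tilting method of Bahadur and Rao (17), gives a differential equation for the Laplace exponent. Its only admissible solutions are stable.

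The tilted laws of $S$ form a natural exponential family. For $h=2$, Eq. **S7** below shows that $g^2$ is proportional to the variance function of this family, after an affine change of argument. The family is Tweedie's, which accounts for the shared exponent noted in ref. 16.

---

# SI Appendix

In sections A–E, assume Eq. **1** and the hypotheses of *Theorem 1*. After *Lemma A.2*, assume also that $W$ is nonconstant. Put

$$Z:=W^{1/h},\qquad q:=h/(h-1).$$

Extend $\varphi$ by $\varphi(0)$ on the negative axis. The letter $C$ denotes finite positive constants that may change.

## A. Scaling Limits

Let $a(t):=\inf\{x\ge0:\overline F(x)\le1/t\}$ for $t>0$. We may write $X_i=a(T_i)$, where the $T_i$ are i.i.d. with $\mathbb P(T_i>t)=1/t$ for $t\ge1$. The fractional moment gives $a(t)=O(t^{1/\delta})$. Define

$$\ell(t):=\mathbb E[a(T_1);T_1\le t],\qquad g_t(z):=\frac{t^{1/h}}{a(t)}\,\varphi\Big(\ell(t)+\frac{z\,a(t)}t\Big)^{1/h}.$$

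Call a sequence $t_k\to\infty$ *admissible* if

- $a(ut_k)\le Cu^{3/4}a(t_k)$ for all $k$ and $u\le1$, and
- $\sup_ka(ut_k)/a(t_k)<\infty$ for each $u>1$.

By Helly's theorem, along a subsequence we have pointwise limits $a(ut_k)/a(t_k)\to\bar a(u)$ and $g_{t_k}(z)\to g(z)\in[0,\infty]$. Call $(\bar a,g)$ a *scaling limit*. Write $g_-$ and $g_+$ for the left and right limits of $g$.

Let $S$ be the Lévy process with $\mathbb Ee^{-\lambda S_\tau}=e^{-\tau\Phi(\lambda)}$, where

$$\Phi(\lambda):=\int_0^\infty\big(1-e^{-\lambda\bar a(u)}-\lambda\bar a(u)1_{u\le1}\big)u^{-2}\,du .$$

Up to time $\tau$, its jumps are the values $\bar a(u)$ at the points of a Poisson process with intensity $\tau u^{-2}du$. Its Lévy measure $\nu$ on $(0,\infty)$ is nonzero because $\bar a(1)=1$. Put $R_\tau:=(\sum\Delta^h)^{1/h}$, summing over the jumps $\Delta$ up to time $\tau$.

**Lemma A.1.** *In every scaling limit, $g$ is finite. For each $\tau>0$, a copy $Z_\tau$ of $Z$ can be coupled with $(S_\tau,R_\tau)$ so that almost surely*

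$$Z_\tau\,g_-(S_\tau/\tau)\le\tau^{-1/h}R_\tau\le Z_\tau\,g_+(S_\tau/\tau).\tag{S1}$$

*Proof.* Take $n=\lfloor\tau t_k\rfloor$. For large $k$, the points $T_i/t_k$ above $\varepsilon$ are i.i.d. with density $\varepsilon u^{-2}$ on $(\varepsilon,\infty)$, and their number is asymptotically Poisson with mean $\tau/\varepsilon$. For the remaining points, the variance of $\sum X_i/a(t_k)$ and the mean of $\sum X_i^h/a(t_k)^h$ are at most $C\tau\int_0^\varepsilon u^{-1/2}du$. Letting $\varepsilon\to0$ gives

$$\Big(\frac{t_k\{M_1'-\ell(t_k)\}}{a(t_k)},\ \frac{(t_kM_h')^{1/h}}{a(t_k)}\Big)\xrightarrow{d}\big(S_\tau/\tau,\ \tau^{-1/h}R_\tau\big).\tag{S2}$$

This step does not use Eq. **1**.

The second coordinate on the left equals $\{M_h'/\varphi(M_1')\}^{1/h}$ times $g_{t_k}$ of the first coordinate. Pass to a subsequence on which these variables converge jointly. Skorokhod's representation and monotonicity give Eq. **S1**. Since $S_1$ is unbounded above, the left inequality shows that $g$ is finite. ∎

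For $s,\tau>0$, define

$$E^+:=\{R_\tau>s\tau g_+(S_\tau/\tau)\},\qquad E^-:=\{R_\tau\ge s\tau g_-(S_\tau/\tau)\}.$$

Since $1/h+1/q=1$, Eq. **S1** gives

$$\mathbb P(E^+)\le\mathbb P(Z^q>s^q\tau)\le\mathbb P(E^-).\tag{S3}$$

**Lemma A.2.** *In every scaling limit:*

*1) if $Z$ takes at most two values, then $\nu$ is concentrated at one point;*

*2) if $Z$ is nonconstant, then $\int_1^\infty x\,\nu(dx)=\infty$.*

*Proof.* 1) By Eq. **S1**, the support of $(S_1,R_1^h)$ lies in the union of two closed nondecreasing curves. This support is closed under adding $(x,x^h)$ for any $x$ in the support of $\nu$.

Suppose that $0<x<x'$ are two such points. Choose positive integers $j,j'$ with $x'/x<j/j'<(x'/x)^h$. To any point of the support, add

$$ij\,(x,x^h)+(2-i)j'\,(x',x'^h),\qquad i=0,1,2.$$

As $i$ increases, the first coordinate strictly increases and the second strictly decreases. Two of these three points lie on the same curve, which is impossible.

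2) Suppose that $\mu:=\mathbb ES_1$ is finite. As $\tau\to\infty$, $S_\tau/\tau\to\mu$ and $R_\tau^h/\tau\to\beta:=\int x^h\nu(dx)>0$. Eq. **S1** forces $\beta<\infty$. Since $h\ge2$, the central limit theorem applies, and each of the events $S_\tau>\mu\tau$ and $S_\tau<\mu\tau$ has probability tending to $1/2$.

By Eq. **S1**, $Z$ therefore takes the values $z_1=\beta^{1/h}/g_+(\mu)$ and $z_2=\beta^{1/h}/g_-(\mu)$ with probability $1/2$ each. They are distinct because $Z$ is nonconstant. By part 1, $S_\tau-\mu\tau=x(N_\tau-\theta\tau)$ and $R^h_\tau=x^hN_\tau$, where $N$ is a Poisson process of some rate $\theta$.

For small $\varepsilon$, Eq. **S1** forces $Z_\tau=z_1$ when $0<N_\tau-\theta\tau<\varepsilon\tau$, and $Z_\tau=z_2$ when $0<\theta\tau-N_\tau<\varepsilon\tau$. Hence, for some $\gamma>0$,

$$\mathbb P(N_\tau>\theta\tau)=\tfrac12+O(e^{-\gamma\tau})\qquad\text{uniformly over noninteger }\theta\tau .$$

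But the left side jumps by $e^{-j}j^j/j!\sim(2\pi j)^{-1/2}$ when $\theta\tau$ crosses the integer $j$. This is a contradiction. ∎

The next proof uses the classical device of Pólya peaks (5).

**Lemma A.3.** *For all large $t$ and all $u\le1$, $a(ut)\le Cu^{3/4}a(t)$.*

*Proof.* The function $r(t):=a(t)t^{-3/4}$ is bounded on bounded intervals. It is unbounded because $\mathbb EX=\infty$. If the claim fails, there are $t_k'\to\infty$ with $\sup_{t\le t_k'}r(t)/r(t_k')\to\infty$. Choose $t_k\le t_k'$ with $2r(t_k)\ge\sup_{t\le t_k'}r(t)$.

Then $t_k\to\infty$. Also $t_k'/t_k\to\infty$, since $r(t_k)/r(t_k')\le(t_k'/t_k)^{3/4}$. We have $a(ut_k)\le2u^{3/4}a(t_k)$ for $u\le t_k'/t_k$. So $(t_k)$ is admissible and yields a limit with $\bar a(u)\le2u^{3/4}$ for all $u$. This contradicts *Lemma A.2(2)*. ∎

Thus the first condition of admissibility is automatic for large $t_k$. Moreover, every scaling limit satisfies

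$$\bar a(u')\le C(u'/u)^{3/4}\,\bar a(u)\qquad(u'\le u).\tag{S4}$$

## B. Exponential Rates

Fix a scaling limit. For $\lambda>0$, define

$$m:=\Phi',\qquad V:=-\Phi''=\int x^2e^{-\lambda x}\nu(dx),$$

$$I:=\Phi-\lambda\Phi'=\int\{1-(1+\lambda x)e^{-\lambda x}\}\nu(dx),\qquad \kappa:=\frac{\lambda I'}{I}=\frac{\lambda^2V}I .$$

These functions are smooth. The function $m$ decreases strictly, and $m(0+)=\infty$ by *Lemma A.2*. The function $I$ increases strictly from $I(0+)=0$. Since $e^u-1-u>u^2/2$ for $u>0$, we have $0<\kappa<2$.

Let $\mathbb P_\lambda$ be the law tilted by $e^{-\lambda S_\tau+\tau\Phi(\lambda)}$, and let $Y_\tau:=S_\tau-\tau m$. Under $\mathbb P_\lambda$, $Y$ is a centered Lévy process with variance $\tau V$ and Lévy measure $e^{-\lambda x}\nu(dx)$. For events $E$ determined by time $\tau$,

$$\mathbb P(E)=e^{-\tau I}\,\mathbb E_\lambda[e^{\lambda Y_\tau};E].\tag{S5}$$

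Let $S^K$ be $S$ with its jumps larger than $K$ removed. Let $Q^K_\tau:=\sum_{\Delta\le K}\Delta^h$. Given $\lambda$ and $\varepsilon>0$, choose $K$ with $\nu(K,\infty)<\lambda\varepsilon/2$. Chernoff's bound gives

$$\mathbb P\{S^K_\tau<\tau(m-\varepsilon)\}\le e^{-\tau(I+\lambda\varepsilon/2)}.$$

Also $\mathbb Ee^{Q_\tau^K}\le e^{C\tau}$. Hence, for a sufficiently large $C_\varepsilon$, the event

$$G:=\{S_\tau^K\ge\tau(m-\varepsilon),\ Q^K_\tau\le C_\varepsilon\tau\}$$

has $\mathbb P(G^c)\le2e^{-\tau(I+\lambda\varepsilon/2)}$. Since $R_\tau\le S_\tau-S_\tau^K+(Q_\tau^K)^{1/h}$, for large $\tau$ we have

$$S_\tau-R_\tau\ge\tau(m-2\varepsilon)\quad\text{on }G.\tag{S6}$$

Finally, define

$$\psi(s):=\sup_{z\in\mathbb R}\{z-s\,g_-(z)\},\qquad c:=\liminf_{v\to\infty}\frac{-\log\mathbb P(Z^q>v)}v\in[0,\infty].$$

The number $c$ does not depend on the scaling limit.

**Lemma B.1.** *If $\psi(s)<m(\lambda)$, then $cs^q\ge I(\lambda)$. If $\psi(s)>m(\lambda)$, then $cs^q\le I(\lambda)$.*

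*Proof.* On $E^-$, $S_\tau-R_\tau\le\tau\psi(s)$. If $\psi(s)<m-2\varepsilon$, Eq. **S6** gives $E^-\subset G^c$ for large $\tau$. The first claim follows from Eq. **S3**.

If $\psi(s)>m$, choose $z,y_1,y_2$ with $sg_+(z)<y_1<y_2<z-m$. Let $J_\tau:=(\tau y_1,\tau y_2]$. The event $E^+$ occurs if exactly one jump lies in $J_\tau$ and the process with the jumps in $J_\tau$ removed ends at or below $\tau m$. These two events are independent, and removing jumps decreases $S$. Therefore

$$\mathbb P(E^+)\ge\tau\nu(J_\tau)e^{-\tau\nu(J_\tau)}\,\mathbb P(S_\tau\le\tau m).$$

The last factor is $e^{-\tau I-o(\tau)}$, by Eq. **S5** and the central limit theorem. We have $\nu(J_\tau)\to0$. We also have $\nu(J_\tau)\ge\tau^{-2}$ for arbitrarily large $\tau$, since otherwise $\int_1^\infty x\,\nu(dx)<\infty$. Eq. **S3** gives the second claim. ∎

**Lemma B.2.** *Scaling limits exist, and $0<c<\infty$.*

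*Proof.* For large $j$, let $d_j:=\log_2\{a(2^{j+1})/a(2^j)\}\ge0$. The partial sums of $d_j$ grow at most linearly. Let $j(N)$ be uniform on $\{N,\ldots,2N\}$. The random sequences $(d_{j(N)+i})_{i\ge0}$ are tight in the product topology, and any weak limit is stationary with finite mean.

By the Borel–Cantelli lemma, the $i$th coordinate of the limit is almost surely $o(i)$. Choose a point with this property in the support of the limit law. It is the coordinatewise limit of $(d_{j_k+i})_{i\ge0}$ for some $j_k\to\infty$. By *Lemma A.3*, $t_k=2^{j_k}$ is admissible. In a resulting scaling limit, $a_i:=\bar a(2^i)$ satisfies

$$a_{i+1}/a_i=2^{o(i)}.$$

Also $a_i\ge2^{3i/4}/C$, by Eq. **S4**.

Take $\tau=2^i$. With probability $e^{-1/2}(1-e^{-1/2})$, the largest Poisson point $u$ lies in $(\tau,2\tau]$. On this event, $R_\tau\ge a_i$, and $S_\tau$ equals its version with the points $u>2\tau$ deleted. By Eq. **S4**, the expected absolute value of that version is at most

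$$C\sqrt\tau+\tau\int_1^{2\tau}\bar a(u)u^{-2}du\le C\tau^{1/4}a_{i+1}.$$

So, for a constant $C$ independent of $i$, the inequalities $R_\tau\ge a_i$, $S_\tau/\tau\le Ca_{i+1}2^{-3i/4}$, and $Z_\tau\le C$ hold together with positive probability. Eq. **S1** and $h\ge2$ give

$$g_+(Ca_{i+1}2^{-3i/4})\ge a_i2^{-i/2}/C.$$

Put $z_i:=a_i2^{-2i/3}$, so that $z_i\to\infty$. The last display implies $g(z_i)\ge z_{i+1}$ for large $i$. By monotonicity, $g(z)\ge z$ for all large $z$. Thus $\psi(1)<\infty$, and *Lemma B.1* with small $\lambda$ gives $c>0$.

Since $g$ is finite, $\psi(s)\to\infty$ as $s\to0$. *Lemma B.1* then gives $c<\infty$. ∎

## C. Identification of the Function

Return to an arbitrary scaling limit. Define

$$s(\lambda):=(I/c)^{1/q},\qquad y(\lambda):=qI/\lambda,\qquad\zeta(\lambda):=m+y.$$

Differentiation gives

$$\frac{s'}s=\frac{\kappa}{q\lambda},\qquad \zeta'=-\frac{(q-1)(h-\kappa)I}{\lambda^2}<0.$$

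The range of $\zeta$ is therefore an open interval that is unbounded above.

**Lemma C.1.** *The function $g$ is smooth on the range of $\zeta$, grows at least linearly, and satisfies*

$$g(\zeta(\lambda))=y(\lambda)/s(\lambda).\tag{S7}$$

*For fixed $\lambda$, the function $D(z):=m-z+s\,g_-(z)$ is nonnegative. It vanishes at $\zeta$ and is bounded away from zero outside each neighborhood of $\zeta$. Its curvature $D_2:=D''(\zeta)$ satisfies*

$$\lambda VD_2=\frac{\kappa^2}{q(q-1)(h-\kappa)}.\tag{S8}$$

*Proof.* We first show that $\psi(s(\lambda))=m(\lambda)$. If the left side were larger, *Lemma B.1* at a slightly smaller $\lambda_1$ would give $I(\lambda)\le I(\lambda_1)$. If it were smaller, a slightly larger $\lambda_1$ would give $I(\lambda)\ge I(\lambda_1)$. Both are false. Hence $\psi$ is smooth on the range of $s$, and $s\psi'(s)=-y$.

For $s_1<s$ we have $g_-(z)\ge\{z-\psi(s_1)\}/s_1$, with $\psi(s_1)$ finite. So $g$ grows at least linearly, and $D(z)\to\infty$ as $|z|\to\infty$. Since $D$ is lower semicontinuous with infimum zero, it has a zero $z_*$.

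The nonnegative function $s_1\mapsto\psi(s_1)-z_*+s_1g_-(z_*)$ vanishes at $s$, so its derivative vanishes there. This gives $sg_-(z_*)=y$ and $z_*=m+y$. The zero is therefore unique, and lower semicontinuity gives the stated separation from zero.

As $\lambda$ varies, $g_-(\zeta(\lambda))=y/s$ shows that $g_-$ is smooth on the range of $\zeta$, and hence equals $g$ there. Finally, $D'(\zeta)=0$ means that $g'(\zeta(\lambda))=1/s(\lambda)$. Differentiating gives $D_2=-s'/(s\zeta')$, which is Eq. **S8**. ∎

**Lemma C.2.** *The law of $S_1$ is nonlattice.*

*Proof.* Otherwise, $S$ is a compound Poisson process with some drift $d_0$, and $\nu$ has an atom $x$. With positive probability, the only jump up to time $\tau$ has size $x$. For all small $\tau$, Eq. **S1** and *Lemma C.1* then show that $Z$ has an atom at

$$\tau^{-1/h}x/g(d_0+x/\tau).$$

This expression is positive and continuous in $\tau$, and tends to zero as $\tau\to0$. So $Z$ has uncountably many atoms, which is impossible. ∎

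We may now apply the local limit theorem for nonlattice laws with finite variance [Stone (18)]. For each bounded interval $J$, uniformly in real $w$,

$$\sqrt{2\pi\tau V}\;\mathbb P_\lambda(Y_\tau\in w+J)=|J|\,e^{-w^2/(2\tau V)}+o(1)\qquad(\tau\to\infty).\tag{S9}$$

Noninteger $\tau$ is covered by conditioning on $Y_\tau-Y_{\lfloor\tau\rfloor}$.

## D. Prefactors

No local regularity of $\nu$ is known yet, so we compute the prefactor in integrated form. Define

$$H(v):=\int_0^ve^{cw}\,\mathbb P(Z^q>w)\,dw,\qquad U(x):=\int_{(1,x]}\xi\,\nu(d\xi),$$

$$f(\kappa):=\frac{\sqrt{h-\kappa}}{\kappa}\exp\Big(\frac\kappa4\,1_{h=2}\Big).$$

By *Lemma A.2*, $U(x)\to\infty$.

**Proposition D.1.** *In every scaling limit and for every $\lambda>0$, as $v\to\infty$,*

$$H(v)\sim A(\lambda)\,U(qcv/\lambda),\qquad A(\lambda):=\frac{\sqrt{q(q-1)}}{cq^2}\,\frac{\lambda f(\kappa(\lambda))}{I(\lambda)}.$$

*Proof.* Fix $\lambda$, take $s=s(\lambda)$, and put $C_y:=(2/y)^{h-1}$. Choose $0<\eta<\min(1,y/2)$ so small that $8C_y\eta\le1/2$ and that, on $|z-\zeta|\le2\eta$, the function $D$ is smooth with

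$$|D'(z)|\le\tfrac12,\qquad D(z)\ge D_2(z-\zeta)^2/4.$$

*Step 1: One jump is large.* On $E^-\cap G$, Eq. **S6** gives

$$0\le\tau D(S_\tau/\tau)\le\tau m-(S_\tau-R_\tau)\le2\varepsilon\tau .$$

In this step, $o(1)$ denotes a deterministic error bound that vanishes when $\tau\to\infty$ and then $\varepsilon\to0$. *Lemma C.1* gives $S_\tau/\tau=m+y+o(1)$. Hence $R_\tau/\tau=y+o(1)$ and $(S_\tau-S^K_\tau)/\tau\le y+o(1)$. The largest jump $\Delta_*$ satisfies

$$\Delta_*^h\le R_\tau^h\le C_\varepsilon\tau+\Delta_*^{h-1}(S_\tau-S_\tau^K).$$

Therefore $\Delta_*/\tau=y+o(1)$. For a small fixed $\varepsilon$ and all large $\tau$, it follows that on $E^-\cap G$,

$$|\Delta_*-\tau y|\le\eta\tau,\qquad|S_\tau-\Delta_*-\tau m|\le\eta\tau,\qquad R_\tau^h-\Delta_*^h\le(\eta\tau)^h.$$

On any path, at most one jump has these three properties, since $\eta<y-\eta$.

Mecke's formula [Last and Penrose (ref. 19, theorem 4.1)] states that a Poisson process $\Pi$ with intensity $\mu$ satisfies $\mathbb E\sum_{x\in\Pi}F(x,\Pi-\delta_x)=\int\mathbb EF(x,\Pi)\,\mu(dx)$ for measurable $F\ge0$. Apply it to the jumps, and use Eq. **S5** and $E^+\subset E^-$. We obtain

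$$e^{\tau I}\,\mathbb P(E^\pm)=\tau\int_{|x-\tau y|\le\eta\tau}p^\pm(\tau,x)\,\nu(dx)+O(e^{-\lambda\varepsilon\tau/2}),\tag{S10}$$

where $p^\pm(\tau,x):=\mathbb E_\lambda[e^{\lambda Y_\tau};E_x^\pm]$. Here $E_x^-$ is the event that $|Y_\tau|\le\eta\tau$, $R_\tau\le\eta\tau$, and

$$Y_\tau\le B-\tau D\Big(m+\frac{x+Y_\tau}\tau\Big),\qquad B:=(x^h+R_\tau^h)^{1/h}-x.\tag{S11}$$

The event $E_x^+$ is the same with strict inequality in Eq. **S11**.

*Step 2: A uniform bound.* On $E_x^-$, all jumps are at most $\eta\tau$, and $x\ge\tau y/2$. Therefore

$$0\le B\le\frac{R_\tau^h}{hx^{h-1}}\le B^*:=C_y\sum\Delta\min(\Delta/\tau,\eta).$$

Write $B^*=B_1^*+B_2^*$, according to the two halves of $[0,\tau]$. The exponential formula for Poisson sums and the inequality $e^u-1\le ue^u$ give

$$\log\mathbb E_\lambda e^{8\lambda B_i^*}\le4\lambda C_y\int\xi^2e^{-\lambda\xi/2}\nu(d\xi)<\infty.$$

Now $e^{4\lambda B^*}\le e^{8\lambda B_1^*}+e^{8\lambda B_2^*}$. For each term, condition on its half of the path and apply Eq. **S9** to the other half. For all unit intervals $J$, this gives

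$$\mathbb E_\lambda[e^{4\lambda B^*};Y_\tau\in J]\le C\tau^{-1/2}.$$

Put $d:=\tau D(m+x/\tau)$, so that $d\ge D_2(x-\tau y)^2/(4\tau)$. On $E^-_x$ we have $Y_\tau\le B-d+|Y_\tau|/2$. Considering each sign of $Y_\tau$ shows that $Y_\tau+d/2\le2B^*$. Hence, for every integer $j$,

$$\mathbb E_\lambda\big[e^{\lambda Y_\tau};E_x^-,\ j\le Y_\tau+d/2<j+1\big]\le C\tau^{-1/2}e^{-\lambda d/2-\lambda|j|}.\tag{S12}$$

For $j\ge0$, this uses $1\le e^{4\lambda B^*-2\lambda j}$ on the event. For $j<0$, it uses $1\le e^{4\lambda B^*}$.

*Step 3: The local limit.* Let $x\to\infty$, $\tau_0:=x/y$, and $\tau=\tau_0+u\sqrt{\tau_0}$, with $u$ fixed. Then $d\to D_2y^2u^2/2$. Since $D'(\zeta)=0$, the term $\tau D(\cdot)$ in Eq. **S11** has the same limit, uniformly for bounded $Y_\tau$.

Let $V_h:=\int\xi^he^{-\lambda\xi}\nu(d\xi)$. For bounded $J$ and $\gamma>0$,

$$\mathbb P_\lambda(|R_\tau^h/\tau-V_h|>\gamma,\ Y_\tau\in J)=o(\tau^{-1/2}).$$

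Indeed, the corresponding average must deviate by more than $\gamma$ on one half of $[0,\tau]$. That has probability $o(1)$, and Eq. **S9** for the other half supplies a factor $C\tau^{-1/2}$.

Consequently, $B$ may be replaced in the limit by $B_\infty:=1_{h=2}\,V/(2y)$. Note that $\lambda B_\infty=1_{h=2}\,\kappa/4$. Use Eq. **S9** for bounded $Y_\tau$ and Eq. **S12** for the remainder. For both signs,

$$\sqrt{2\pi\tau V}\;p^\pm(\tau,x)\to\lambda^{-1}\exp\{\lambda B_\infty-\lambda D_2y^2u^2/2\}.$$

On the range $|x-\tau y|\le\eta\tau$, the ratio $\tau/\tau_0$ is bounded above and below. Summing Eq. **S12** over $j$ therefore bounds $\sqrt{\tau_0}\,p^\pm$ by $Ce^{-u^2/C}$. Dominated convergence in $u$ gives

$$k^\pm(x):=\int_{x/(y+\eta)}^{x/(y-\eta)}\tau\,p^\pm(\tau,x)\,d\tau\sim\frac{e^{\lambda B_\infty}}{\lambda y^2\sqrt{\lambda VD_2}}\;x=\frac{A(\lambda)}{s^q}\,x.$$

The last equality uses Eq. **S8**.

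*Step 4: Integration.* Since $cs^q=I$,

$$H(v)=s^q\int_0^{v/s^q}e^{\tau I}\,\mathbb P(Z^q>s^q\tau)\,d\tau .$$

Insert Eqs. **S3** and **S10**, and interchange the integrals. Bounded values of $\tau$ and the error in Eq. **S10** contribute $O(1)$. Since $U\to\infty$,

$$\{1-o(1)\}A(\lambda)\,U\Big(\frac{(y-\eta)v}{s^q}\Big)\le H(v)\le\{1+o(1)\}A(\lambda)\,U\Big(\frac{(y+\eta)v}{s^q}\Big).$$

Here $y/s^q=qc/\lambda$. Apply the lower bound at $\lambda_1<\lambda$ and the upper bound at $\lambda_2>\lambda$, each with sufficiently small $\eta$. Because $U$ is monotone,

$$A(\lambda_1)\le\liminf\frac{H(v)}{U(qcv/\lambda)}\le\limsup\frac{H(v)}{U(qcv/\lambda)}\le A(\lambda_2).$$

Let $\lambda_1,\lambda_2\to\lambda$ and use the continuity of $A$. ∎

## E. Regular Variation

**Proposition E.1.** *There is an $\alpha\in(0,1]$ such that every scaling limit has $\bar a(u)=u^{1/\alpha}$.*

*Proof.* By *Proposition D.1*, $U(x/\lambda)/U(x)\to A(1)/A(\lambda)$ for every $\lambda>0$. So the nondecreasing function $U$ is regularly varying. Write its index as $1-\alpha$, where $\alpha\le1$. This is also the index of $H$, so $\alpha$ is the same for all scaling limits. Moreover, $A(\lambda)=A(1)\lambda^{1-\alpha}$, which means that

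$$I(\lambda)\lambda^{-\alpha}=C\,f(\kappa(\lambda))\qquad(\lambda>0).\tag{S13}$$

Logarithmic differentiation gives

$$\kappa-\alpha=(\log f)'(\kappa)\,\lambda\kappa'.$$

On $(0,2)$ we have $(\log f)'(\kappa)<1/4-1/\kappa<0$. Hence $(\kappa-\alpha)^2$ is nonincreasing in $\lambda$.

Suppose that $\kappa(\lambda_0)=\alpha+\varepsilon$ with $\varepsilon>0$. Then $\kappa\ge\alpha+\varepsilon$ on $(0,\lambda_0]$, so $I\lambda^{-\alpha}\to0$ as $\lambda\to0$. Eq. **S13** forces $\kappa\to h\ge2$. Then $I=O(\lambda^{3/2})$, and $V=\kappa I/\lambda^2$ is integrable at zero. This contradicts $m(0+)=\infty$.

Suppose instead that $\kappa(\lambda_0)=\alpha-\varepsilon$. Then $I\lambda^{-\alpha}\ge\lambda^{-\varepsilon}/C$ on $(0,\lambda_0]$. Since $\kappa f(\kappa)$ is bounded, Eq. **S13** gives $\kappa=O(\lambda^\varepsilon)$. Then $(\log I)'=\kappa/\lambda$ is integrable at zero. This contradicts $I(0+)=0$.

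Thus $\kappa\equiv\alpha$. In particular, $\alpha>0$, and $V$ is a multiple of $\lambda^{\alpha-2}$. By uniqueness of Laplace transforms, $\nu(dx)$ is a multiple of $x^{-1-\alpha}dx$. Since $\bar a$ is monotone and $\bar a(1)=1$, we get $\bar a(u)=u^{1/\alpha}$. ∎

**Proposition E.2.** *$\overline F$ is regularly varying with index $-\alpha$.*

*Proof.* Fix $\rho>\max(1/\delta,1/\alpha)$. The sequence $r_j:=a(2^j)2^{-\rho j}$ is eventually positive and tends to zero. Call $j$ *good* if $r_i\le r_j$ for all $i\ge j$. There are infinitely many good $j$.

By *Lemma A.3*, the numbers $2^j$ with $j$ large and good form an admissible sequence. *Proposition E.1* therefore gives

$$r_{j-1}/r_j\to2^{\rho-1/\alpha}>1\qquad\text{along good }j.$$

So, if $j$ is good and sufficiently large, $j-1$ is good too. By downward induction, every large $j$ is good.

It follows that $a(2t)/a(t)$ is bounded for large $t$. Hence every sequence $t_k\to\infty$ is admissible after finitely many terms are discarded. By *Proposition E.1*, $a(ut)/a(t)\to u^{1/\alpha}$ for all $u>0$. Inversion gives the claim. ∎

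## F. Proofs of Theorem 1 and Its Corollaries

Suppose that $\overline F$ is regularly varying with index $-\alpha$, where $0<\alpha\le1$. By Potter's bounds, every sequence $t_k\to\infty$ is eventually admissible, with $\bar a(u)=u^{1/\alpha}$. We also have $t\overline F(a(t))\to1$ and $L(a(t))=\ell(t)+a(t)/t$. Thus, locally uniformly in $\xi>0$,

$$L(\xi a(t))=\ell(t)+\frac{a(t)}t\{z(\xi)+o(1)\},\qquad z(\xi):=1+\int_1^\xi u^{-\alpha}du.\tag{S14}$$

*Proof of Theorem 1: 1 implies 2.* *Proposition E.2* gives regular variation. All scaling limits have the same $\Phi$ and the same $c$. By Eq. **S7**, they have the same positive continuous $g$ on the range of $\zeta$.

This range is $(-\alpha/(1-\alpha),\infty)$ if $\alpha<1$, and $\mathbb R$ if $\alpha=1$. So the monotone functions $g_t$ converge uniformly to $g$ near $1$. Take $t=1/\overline F(x)$, so that $a(t)\sim x$. Eq. **S14** gives Eq. **3** with $c_\varphi=g(1)^h$.

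*2 implies 1.* Eqs. **3** and **S14**, together with monotonicity, give

$$g_t(z(\xi))^h\to c_\varphi\,\xi^{h-\alpha}$$

locally uniformly in $\xi>0$. Apply Eq. **S2** with $t_k=n$ and $\tau=1$. In the limit, $R_1^h=\sum\Gamma_i^{-h/\alpha}$, and $S_1$ is as follows.

- If $\alpha<1$, then $S_1=\sum\Gamma_i^{-1/\alpha}-\alpha/(1-\alpha)$. So $S_1=z(\xi)$ with $\xi^{1-\alpha}=(1-\alpha)\sum\Gamma_i^{-1/\alpha}$.
- If $\alpha=1$, then $S_1=\Lambda$. So $S_1=z(\xi)$ with $\xi=e^{\Lambda-1}$.

The continuous mapping theorem gives Eq. **1** with $W=W_{\alpha,h}/c_\varphi$. This limit is nonconstant by *Lemma A.2(1)*. ∎

*Proof of Corollary 1.* If $\alpha<1$, Karamata's theorem gives $L(x)\sim x\overline F(x)/(1-\alpha)$. So $L^{-1}$ is regularly varying with index $1/(1-\alpha)$, and Eq. **3** gives part 1.

If $\alpha=1$, then $x\overline F(x)=o(L(x))$ and $\{L(\xi x)-L(x)\}/\{x\overline F(x)\}\to\log\xi$. Eq. **3** gives $\varphi(L(\xi x))/\varphi(L(x))\to\xi^{h-1}$. Monotonicity then gives part 2.

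For part 3, part 2 excludes $\alpha=1$, and part 1 forces the exponent $b=(h-\alpha)/(1-\alpha)$. By Eq. **3**, $\varphi(L(x))/L(x)^b$ is asymptotic to a constant multiple of $\{x^\alpha\overline F(x)\}^{1-b}$. ∎

*Proof of Corollary 2.* For every $K>0$, Hölder's inequality gives

$$M_1'\le K+(M_h')^{1/h}\big(n^{-1}\#\{i\le n:X_i>K\}\big)^{1/q}.$$

Since $M_h'\to\infty$ almost surely and $K$ is arbitrary, $M_1'/(M_h')^{1/h}\to0$ almost surely. Minkowski's inequality gives $|(M_h^+)^{1/h}-(M_h')^{1/h}|\le M_1'$. For integer $h$, also $|M_h-M_h^+|\le(M_1')^h$. So each listed statistic divided by $M_h'$ tends to $1$ almost surely. ∎

## G. Proof of Theorem 2

1) Let $X=x_k:=4^{k^2}$ with probability $p_k:=2^{-k^2}$ for $k\ge1$, and let $X=0$ otherwise. The moment conditions hold, and the tail is not regularly varying. Put $m_k:=2^{k^2}$, which equals $p_kx_k$. Define

$$\varphi(m):=x_k^{h-1}m\qquad\text{on }\big[\sqrt{m_{k-1}m_k},\sqrt{m_km_{k+1}}\big),$$

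and let $\varphi=1$ below the first interval. This function is nondecreasing.

Every sequence of sample sizes tending to infinity has a subsequence along which, for some $k=k(n)$, $np_k\to\theta\in(0,\infty]$ and $np_{k+1}\to0$. Then $np_{k-1}\to\infty$. Let $x_J$ be the sample maximum and $N$ its multiplicity. With probability tending to one, $J\in\{k-1,k\}$. The ratio $N/(np_J)$ is bounded away from zero and infinity in probability.

By Markov's inequality at these two levels, smaller observations contribute $o_p(m_J)$ to $M_1'$ and $o_p(x_J^{h-1}m_J)$ to $M_h'$. Hence $M_1'$ lies in the $J$th interval with probability tending to one, and $M_h'/\varphi(M_1')\to1$ in probability.

2) Let $X=x_k:=e^{k^2}$ with probability $1/\{k(k+1)\}$ for $k\ge1$. No moment of positive order is finite. Let $x_J$ be the sample maximum. Then $n/J$ converges in distribution to a standard exponential variable $\mathcal E$.

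The maximum is unique with probability tending to one, because $n^2\sum_{k\ge\varepsilon n}k^{-4}\to0$ for every $\varepsilon>0$. Also $nx_{J-1}/x_J\to0$ in probability. Hence $nM_1'/x_J\to1$ and $nM_h'/x_J^h\to1$ in probability.

Given a law on $(0,\infty)$, choose a nondecreasing $Q$ such that $Q(\mathcal E)$ has that law. Let $Q_k$ be $Q$ truncated to $[1/k,k]$. Define

$$\varphi(m):=\frac{x_k^{h-1}m}{Q_k(x_k/(km))}\qquad\text{on }[x_k/k^2,\,x_k].$$

On each such interval, $\varphi$ is increasing with values in $[x_k^h/k^3,\,kx_k^h]$. For large $k$, both the intervals and these ranges are disjoint and increasing in $k$. Keeping only large $k$, we can therefore extend $\varphi$ to a positive nondecreasing function on $[0,\infty)$.

With probability tending to one, $M_1'$ lies in the $J$th interval. Since $Q$ is continuous almost everywhere, $M_h'/\varphi(M_1')\xrightarrow{d}Q(\mathcal E)$. ∎
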